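\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\begin{document}
\begin{frontmatter}

\title{A Sharp Max-Rate Min-Cut Theorem for Distributed Optimization with Coupling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Problems with coupling constraints can be solved at a linear rate over links that carry finitely many bits. This paper determines how fast that rate can be, for every coupling and every undirected network. Let $\Phi$ be the smallest ratio, over all cuts, of the capacity of the cut to the rank of the coupling across it. For any smooth and strongly convex costs and almost every load, no algorithm gains more than $\Phi$ bits of accuracy per round. One algorithm gains $\Phi/O(\log m)$ bits per round with $m$ agents, and exactly $\Phi$ on trees. Its iterates are exactly feasible, and the guarantee involves no condition number and no spectral gap. The factor $\log m$ is necessary: on a square grid there is a coupling for which every algorithm loses it. We also give an explicit algorithm with a non-asymptotic bound on the traffic of each link.
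\end{abstract}

\end{frontmatter}

\section{Introduction}

Dispatch, production planning and logistics in industrial networks all ask devices with private costs to meet shared linear constraints. Each device enters the constraints through its own matrix $A_i$, and the devices coordinate over digital links of limited capacity.

Limited capacity does not rule out linear convergence. Compressing differences and shrinking the quantizer preserves it for a wide range of methods \citep{magnusson,michelusi}. Quantized methods for coupled constraints appear in \citep{shi,du,doost}. The starting point of this paper is the work of \citet{duan}, which treats general matrices $A_i$ under three classes of compressors. There, every agent transmits a compressed copy of the whole multiplier, and the rate depends on the conditioning of the costs, the coupling and the graph. This leaves open how much communication a given coupling really requires.

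Known lower bounds do not answer that question. \citet{yarmoshik} found the optimal number of gossip rounds for coupled constraints in terms of three condition numbers. Their bound is for linear-span methods with real-valued messages, on a worst-case graph and coupling. \citet{tyurin} obtained cut-based bounds for zero-respecting stochastic methods with a common decision variable. The bit bounds of \citet{tsitsiklis} and the quantized Newton method of \citet{alimisis} also concern a common variable. Methods such as that of \citet{alghunaim} save communication when the constraints are sparse, but sparsity depends on how the constraints are written.

Cut bounds are classical for routing \citep{leighton} and for computing functions over networks \citep{appuswamy}. \citet{kannan} approach them within logarithmic factors for several independent computation sessions. Showing that such a loss is unavoidable is harder, because coding can beat routing \citep{zhang}. For $k$ unicast sessions, the worst gap between the cut bound and the coding capacity was recently placed between $\Omega(\sqrt{\log k})$ and $O(\log k)$ \citep{gap}.

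We show that the best linear rate is governed by a single cut ratio $\Phi$, and we find the exact order of the gap. The contributions are the following; Table~\ref{table} places them in context.
\begin{itemize}
\item[(1)] For every real coupling and every undirected network, the best rate lies between $\Phi/O(\log m)$ and $\Phi$ bits of accuracy per round. On trees it equals $\Phi$ (Theorems~\ref{thm1} and~\ref{thm2}).
\item[(2)] The logarithm cannot be removed by any compressor, network code or local computation (Theorem~\ref{thm3}).
\item[(3)] An explicit algorithm has a bit count that depends on the coupling only through its ranks across cuts (Theorem~\ref{thm4}).
\end{itemize}

\begin{table}[hb]
\begin{center}
\setlength{\tabcolsep}{2pt}
\caption{Scope of related results.}\label{table}
\begin{tabular}{lccc}
\hline
 & Coupling & Limited links & Lower bound\\ \hline
\citet{duan} & yes & yes & none\\
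\citet{yarmoshik} & yes & no & span methods\\
\citet{tyurin} & no & yes & zero-respecting\\
This paper & yes & yes & all algorithms\\ \hline
\end{tabular}
\end{center}
\end{table}

Section~\ref{sec2} sets up the model, and Section~\ref{sec3} constructs the algorithms. Section~\ref{sec4} contains the theorems, Section~\ref{sec5} gives examples, and Section~\ref{sec6} concludes. The longer proofs are in the appendices.

\textit{Notations:} Logarithms are to base $2$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\dagger$ is the pseudoinverse, and $f^*$ is the convex conjugate. For a set $S$ of agents, $S^c$ is its complement, $\mathbf{x}_S$ collects the blocks of $\mathbf{x}$ in $S$, and $M[S^c,S]$ is the submatrix with block rows $S^c$ and block columns $S$. Entropy and mutual information are $\mathbb{H}$ and $\mathbb{I}$.

\section{Problem Formulation and Preliminaries}\label{sec2}

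\subsection{Distributed Optimization}

The agents $\mathcal{V}=\{1,\dots,m\}$ solve
\begin{equation}\label{problem}
\min_{\mathbf{z}}\ f(\mathbf{z})=\sum_{i=1}^m f_i(z_i)\quad\text{s.t.}\quad\sum_{i=1}^m A_iz_i=\sum_{i=1}^m b_i ,
\end{equation}
where $z_i\in\mathbb{R}^{d_i}$ and $A_i\in\mathbb{R}^{n\times d_i}$. Put $D=\sum_i d_i$, $A=[A_1,\dots,A_m]$ and $A_S=[A_i]_{i\in S}$.

\begin{assumption}\label{as1}
$A$ has full row rank, and $b_i\in\range A_i$ for each $i$.
\end{assumption}

\begin{assumption}\label{as2}
Each $f_i$ is $l$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/l$.
\end{assumption}

Both assumptions are in force throughout, and $\mathbf{z}^*$ denotes the unique solution. ``Almost every load'' refers to Lebesgue measure for $\mathbf{b}=(b_1,\dots,b_m)$ on $\prod_i\range A_i$.

\begin{remark}
The condition on $b_i$ is automatic if $A_i$ has full row rank. A total load known to all agents can also always be split in this way.
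\end{remark}

The \emph{cut rank} of $S\subseteq\mathcal{V}$ is
\begin{equation}
\begin{aligned}
\lambda(S)&=\dim(\range A_S\cap\range A_{S^c})\\
&=\rank A_S+\rank A_{S^c}-n .
\end{aligned}
\end{equation}
It counts the independent directions in which $S$ and $S^c$ can trade resources. Multiplying the constraints by an invertible matrix does not change it. We assume $\lambda\not\equiv0$, since otherwise \eqref{problem} decouples.

\subsection{Basics of Graph Theory}

The network is a connected undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with positive integer capacities $c_e$. Let $c(S)$ be the total capacity of the links between $S$ and $S^c$, and define
\begin{equation}\label{Phi}
\Phi=\min_{S:\ \lambda(S)>0}\ \frac{c(S)}{\lambda(S)} .
\end{equation}

A \emph{routed tree} $T$ is a tree on the vertex set $\mathcal{V}$, together with a path $P_{ij}$ in $\mathcal{G}$ joining the ends of each edge $\{i,j\}$ of $T$. The edges of $T$ need not be links. Deleting $\{i,j\}$ splits $T$ in two, and $S_{ij}$ is the part containing $i$. Let $\alpha$ be the least number for which some probability distribution $(p_T)$ on routed trees satisfies
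\begin{equation}\label{alpha}
\sum_T p_T\sum_{\{i,j\}\in T:\ e\in P_{ij}}c(S_{ij})\le\alpha c_e\qquad\forall e\in\mathcal{E}.
\end{equation}

\begin{lemma}\label{racke}
(\citealp{racke}; see also \citealp[Section~15.2]{ws}.) Every capacitated graph on $m\ge2$ vertices has $\alpha\le C\log m$, where $C$ is an absolute constant.
\end{lemma}

If $\mathcal{G}$ is a tree, then $\alpha=1$. On a ring, deleting the weakest link gives $\alpha\le2$. On a complete graph with equal capacities, a uniformly random star gives $\alpha\le2$.

Fix a distribution satisfying \eqref{alpha}, and set
\[
\tau=\frac{\Phi}{\alpha},\qquad \ell_T(e)=\sum_{\{i,j\}\in T:\ e\in P_{ij}}\lambda(S_{ij}).
\]
By \eqref{Phi} and \eqref{alpha},
\begin{equation}\label{load}
\sum_T p_T\,\ell_T(e)\le c_e/\tau\qquad\forall e\in\mathcal{E}.
\end{equation}

\subsection{Compression Model}

We do not restrict the compressor. In each round, link $e$ carries $c_e$ bits in each direction. The network, the matrices $A_i$ and the constants $l,L$ are known to everyone, while $(f_i,b_i)$ is known only to agent $i$.

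An \emph{algorithm} specifies the bits that agent $i$ sends and its estimate $z_{i,t}$ after round $t$. Both may be arbitrary functions of $(f_i,b_i)$ and the bits received so far, provided they are Borel measurable in $b_i$. Local computation is exact and free. The \emph{rate} of a run is
\begin{equation}
R=\liminf_{t\to\infty}\ \frac1t\log\frac{1}{\|\mathbf{z}_t-\mathbf{z}^*\|}.
\end{equation}
Thus $R>0$ means linear convergence, with asymptotic factor $2^{-R}$ per round.

\section{Communication-efficient Distributed Algorithm Design}\label{sec3}

Call a $D\times D$ matrix $M$ \emph{admissible} if $\rank M[S^c,S]\le\lambda(S)$ for all $S$. For a positive definite $H=\mathrm{blkdiag}(H_1,\dots,H_m)$, define the linear map
\begin{equation}\label{MH}
M_H\mathbf{r}=\arg\min_{\mathbf{p}\in\ker A}\ \tfrac12\mathbf{p}^TH\mathbf{p}-\mathbf{r}^T\mathbf{p}.
\end{equation}
This is the Newton map of \eqref{problem} for the Hessian $H$. It is admissible for every $H$ (Lemma~\ref{newton}).

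An admissible matrix can be applied on any routed tree with short messages. Let the rows of $E_{ij}$ be an orthonormal basis of the row space of $M[S_{ij}^c,S_{ij}]$. Then $\mu_{ij}=E_{ij}\mathbf{x}_{S_{ij}}$ has at most $\lambda(S_{ij})$ entries. Lemma~\ref{tree} provides linear maps $G_{ij}$ and $G_i$ with
\begin{equation}\label{sweep}
\mu_{ij}=G_{ij}\big(x_i,(\mu_{hi})_{h\ne j}\big),\quad (M\mathbf{x})_i=G_i\big(x_i,(\mu_{hi})_h\big),
\end{equation}
where $h$ runs over the neighbors of $i$ in $T$. Evaluating \eqref{sweep} in order of increasing $|S_{ij}|$ is called a \emph{sweep}.

\subsection{Algorithm Development}

A single tree may overload a link, so the trees in \eqref{load} must work in parallel. We give different digits of the same vector to different trees. Binary digits are unsuitable, because a real matrix turns a short block of them into an infinite expansion. Lemma~\ref{product} instead uses digits adapted to $M$. It gives a scalar quantizer $Q$ of accuracy $2^{-B}$, and a protocol that computes $MQ(\mathbf{y})$ \emph{exactly} in about $B/\tau$ rounds.

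\textit{Preprocessing.} Let the columns of $U_i$ be an orthonormal basis of $(\ker A_i)^\perp$. Agent $i$ replaces $A_i$ by $A_iU_i$, and $f_i$ by
\[
\bar f_i(u)=\min\{f_i(z):U_i^Tz=u\}.
\]
Since $\bar f_i^*=f_i^*(U_i\,\cdot)$, the new cost satisfies Assumption~\ref{as2} with the same constants, and it is $C^2$ if $f_i$ is. The original variable is recovered by the $\kappa$-Lipschitz map $u\mapsto\nabla f_i^*(U_i\nabla\bar f_i(u))$. This preserves feasibility and does not lower the rate. For Algorithm~1 we therefore assume that every $A_i$ is injective.

\textit{State.} Agent $i$ holds $z_i$, a price vector $g_i\in\mathbb{R}^{d_i}$ and a common scaling factor $\sigma$. The residual $\mathbf{r}=\nabla f(\mathbf{z})-\mathbf{g}$ can be computed locally. We maintain
\begin{equation}\label{inv}
A\mathbf{z}=\sum_i b_i,\qquad \mathbf{g}\perp\ker A,\qquad\|\mathbf{r}\|\le\sigma .
\end{equation}
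Initially $z_i=A_i^\dagger b_i$ and $g_i=0$. The factor $\sigma$ is doubled, starting from $1$, until $\|r_i\|\le\sigma/\sqrt m$ for all $i$. Such a joint test takes $m$ rounds of flooding.

\textit{Steps.} A step with parameters $(H,B)$ uses the quantizer and protocol of Lemma~\ref{product} for $M_H$ to form
\begin{equation}\label{step}
\begin{aligned}
\tilde{\mathbf{r}}&=\sigma Q(\mathbf{r}/\sigma), & \mathbf{p}&=M_H\tilde{\mathbf{r}},\\
\mathbf{z}^+&=\mathbf{z}-\mathbf{p}, & \mathbf{g}^+&=\mathbf{g}+\tilde{\mathbf{r}}-H\mathbf{p}.
\end{aligned}
\end{equation}
We use a fixed list of steps $j=0,1,2,\dots$. Step $j$ lasts $t_j$ rounds and has a factor $\theta_j\in(0,1)$. If it is accepted, the state becomes $(\mathbf{z}^+,\mathbf{g}^+,\theta_j\sigma)$; otherwise the state is unchanged. Its \emph{speed} is $\log(1/\theta_j)/t_j$.

Step $0$ is always accepted. It has $H=\frac{L+l}{2}I$, and $B$ is so large that, with $\delta=\sqrt D\,2^{-B}$,
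\[
\theta_0=\delta+\frac{\kappa-1}{\kappa+1}(1+\delta)<1 .
\]
Every other step has $\theta_j=\sqrt m\,C_02^{-B}$, where $C_0=\sqrt D+2/l+1$. It ends with a joint test, and is accepted if $\|r_i^+\|\le C_02^{-B}\sigma$ for all $i$.

These steps are chosen as follows. Let $\mathcal{H}$ be the compact set of symmetric block-diagonal matrices with spectrum in $[l,L]$. For each integer $k\ge2$ and each $H\in\mathcal{H}$, Lemma~\ref{product} lets us pick $B=B(H,k)$ such that $\sqrt D\,2^{-B}\le1$ and the speed is at least $(1-1/k)\tau$. For each $k$, finitely many of the open balls with center $H$ and radius $2^{-B(H,k)}$ cover $\mathcal{H}$. The list consists of the corresponding steps, for all $k$.

\textbf{Algorithm 1.} Put $W_k=t_0+\dots+t_k$. In epoch $k=1,2,\dots$, repeatedly run the fastest of the steps $0,\dots,k$ that has not been rejected in this epoch. End the epoch at the first completion of a step at which it has lasted at least $k^2W_{k+1}$ rounds. In every round, output the current $\mathbf{z}$.

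No Hessian is ever evaluated or transmitted. The tests find a suitable $H$.

\subsection{An Explicit Single-Tree Algorithm}

Algorithm~1 is designed for the asymptotic rate, and its transient can be extremely long. The next algorithm has explicit constants. It is Peaceman--Rachford splitting \citep{giselsson}, with difference compression and dynamic scaling as in \citep{duan} applied to the messages of a sweep.

Let $\gamma=1/\sqrt{lL}$, $a_i=A_i^\dagger b_i$, and
\[
J_i(w)=\arg\min_u\ \gamma f_i(a_i+u)+\tfrac12\|u-w\|^2 .
\]
Given a common positive bound $\Delta\ge\|\nabla f(\mathbf{a})\|/l$, set
\[
\xi=\frac{\sqrt\kappa}{\sqrt\kappa+1},\qquad \sigma_k=\frac{\Delta\xi^k}{m^{3/2}(\sqrt\kappa+1)} .
\]

\textbf{Algorithm 2.} Fix a routed tree, and take the maps \eqref{sweep} for the reflection $M=2M_I-I$. Starting from $\mathbf{w}_0=0$ and $\hat\mu_{ij,-1}=0$, iterate
\begin{subequations}\label{alg2}
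\begin{align}
z_{i,k}&=a_i+J_i(w_{i,k}),\quad x_{i,k}=2J_i(w_{i,k})-w_{i,k},\\
\mu_{ij,k}&=G_{ij}\big(x_{i,k},(\hat\mu_{hi,k})_{h\ne j}\big),\\
\hat\mu_{ij,k}&=\hat\mu_{ij,k-1}+\sigma_kQ\Big(\frac{\mu_{ij,k}-\hat\mu_{ij,k-1}}{\sigma_k}\Big),\\
w_{i,k+1}&=G_i\big(x_{i,k},(\hat\mu_{hi,k})_h\big).
\end{align}
\end{subequations}
Here $k$ counts sweeps, and $Q$ is any compressor with $\|Q(x)-x\|\le1$. Only its output is sent along $P_{ij}$.

\section{Convergence Analysis}\label{sec4}

Three lemmas justify the constructions above. Lemma~\ref{newton} bounds the ranks of the Newton map, Lemma~\ref{tree} validates the sweep, and Lemma~\ref{product} turns sweeps into a finite-bit protocol.

\begin{lemma}\label{newton}
$M_H$ is admissible, $\|M_H\|\le\|H^{-1}\|$, and $\mathbf{r}-HM_H\mathbf{r}\perp\ker A$ for all $\mathbf{r}$.
\end{lemma}
\begin{pf}
The last claim is the optimality condition of \eqref{MH}. For $\mathbf{p}=M_H\mathbf{r}$ it gives $\mathbf{p}^TH\mathbf{p}=\mathbf{r}^T\mathbf{p}$, hence the norm bound.

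Let $\mathbf{r}$ be supported on $S$. The vector $y=A_{S^c}\mathbf{p}_{S^c}=-A_S\mathbf{p}_S$ lies in a fixed space of dimension $\lambda(S)$. Since $H$ is block diagonal, $\mathbf{p}_{S^c}$ minimizes $\mathbf{v}^TH[S^c,S^c]\mathbf{v}$ subject to $A_{S^c}\mathbf{v}=y$. It is therefore a linear function of $y$. $\hfill\blacksquare$
\end{pf}

The next lemma is a normed form of the standard realization of linear systems on cycle-free graphs \citep{forney}.

\begin{lemma}\label{tree}
There are linear maps satisfying \eqref{sweep} with $\|G_{ij}\|\le1$ and $\|G_i\|\le\|M\|$.
\end{lemma}
\begin{pf}
The set $S_{ij}$ is the disjoint union of $\{i\}$ and the sets $S_{hi}$ with $h\ne j$. Since $S_{ij}^c\subseteq S_{hi}^c$, a row of $M[S_{ij}^c,S_{ij}]$ restricted to $S_{hi}$ is a row of $M[S_{hi}^c,S_{hi}]$. Hence the rows of $E_{ij}$ lie in the row space of $\bar E=\mathrm{blkdiag}(I,(E_{hi})_{h\ne j})$. As $\bar E$ has orthonormal rows, $E_{ij}=(E_{ij}\bar E^T)\bar E$, and we take $G_{ij}=E_{ij}\bar E^T$. The same argument, applied to the $i$th block row of $M$ and all neighbors $h$, gives $G_i$. $\hfill\blacksquare$
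\end{pf}

\begin{lemma}\label{product}
Let $M$ be admissible and $0<R_0<\tau$. For every sufficiently large integer $B$, there is a map $Q:[-1,1]\to\mathbb{R}$ with $|Q(y)-y|\le2^{-B}$ and a protocol of fixed length at most $B/R_0$ with the following property. If each agent $i$ starts with $y_i\in[-1,1]^{d_i}$, it ends with the exact value of $(MQ(\mathbf{y}))_i$, where $Q$ acts entrywise.
\end{lemma}
\begin{pf}
See Appendix~\ref{appA}. $\hfill\blacksquare$
\end{pf}

The first theorem limits all algorithms. It holds for each fixed choice of costs, so it applies even to an algorithm designed for those costs.

\begin{thm}\label{thm1}
For every algorithm and every choice of costs, $R\le\Phi$ for almost every load.
\end{thm}
\begin{pf}
See Appendix~\ref{appB}. $\hfill\blacksquare$
\end{pf}

The second theorem shows that this limit is nearly attained when the costs are private.

\begin{thm}\label{thm2}
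For every choice of costs and every load, Algorithm~1 satisfies the coupling constraint exactly in every round and converges linearly. For almost every load,
\[
R\ \ge\ \frac{\Phi}{\alpha}\ \ge\ \frac{\Phi}{C\log m},
\]
where $C$ is an absolute constant. If the costs are $C^2$, this bound holds for every load.
\end{thm}
\begin{pf}
See Appendix~\ref{appC}. $\hfill\blacksquare$
\end{pf}

On a tree, the best convergence factor is therefore exactly $2^{-\Phi}$ for almost every load. On rings, and on complete graphs with equal capacities, the best rate is determined within a factor of two. In general the logarithm is needed, even for planar graphs and scalar agents.

\begin{thm}\label{thm3}
Let $k\ge2$, and let $\mathcal{G}$ be the $2^k\times2^k$ grid with unit capacities, so that $m=4^k$. Let $d_i=1$ and $f_i(z)=z^2/2$. There is a $0$--$1$ coupling matrix with $\Phi\ge1/4$ such that every algorithm has
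\[
R\le\frac{4}{k-1}=\frac{8}{\log m-2}
\]
for almost every load.
\end{thm}
\begin{pf}
See Appendix~\ref{appD}. $\hfill\blacksquare$
\end{pf}

Thus the worst-case ratio between $\Phi$ and the best rate is $\Theta(\log m)$. Theorems~\ref{thm1} and~\ref{thm3} also apply to randomized algorithms, for each fixed value of the random seeds. The coupling in Theorem~\ref{thm3} involves sums over many agents, so it does not settle the unicast question of \citep{gap}.

The last theorem is non-asymptotic and holds for every load.

\begin{thm}\label{thm4}
Algorithm~2 satisfies $\|\mathbf{z}_k-\mathbf{z}^*\|\le\Delta\xi^k$, and every input of $Q$ has norm at most $C_{\max}=2m^{3/2}(\sqrt\kappa+1)$. With a suitable uniform quantizer, it reaches error $\varepsilon\le\Delta/2$ after sending
\[
O\big(\ell_T(e)\,\sqrt\kappa\,\log(m\kappa)\,\log(\Delta/\varepsilon)\big)
\]
bits over each link $e$, with an absolute implied constant.
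\end{thm}
\begin{pf}
See Appendix~\ref{appE}. $\hfill\blacksquare$
\end{pf}

If $\mathcal{G}$ is a tree and $T=\mathcal{G}$, then $\ell_T(e)$ is the cut rank across $e$. If $T$ is drawn from $(p_T)$, then its mean is at most $\alpha c_e/\Phi$. The number of constraints and the singular values of $A$ do not appear. This is consistent with the lower bound of \citet{yarmoshik}, because our agents know $A$ and are not confined to gossip. The quantizer range $C_{\max}$, which \citet{duan} obtain from a preliminary run, is here known in advance.

\section{Examples}\label{sec5}

\textbf{Case 1:} Suppose that every $A_i$ has full row rank, as in the dispatch example of \citep{duan}. Then $\lambda(S)=n$ for every proper nonempty $S$, and $\Phi$ is the minimum cut capacity divided by $n$.

\textbf{Case 2:} Consider a production line, that is, a path with links of capacity $c$ in which resource $i$ is shared by stations $i$ and $i+1$. Each station has one variable for each of its resources. Then $\lambda(S)$ is the number of links cut, so the best rate is exactly $c$, whatever the length of the line and the value of $\kappa$. A method that sends even one bit per component of the multiplier needs $(m-1)/c$ rounds for a single iteration.

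\textbf{Case 3:} Take a star of scalar agents and a generic $A$ with $n=\lfloor m/2\rfloor$ rows. Every nonzero combination of the constraints involves more than half of the agents, so no change of basis makes them sparse. Nevertheless, each leaf has cut rank one, and the best rate is exactly $\min_ec_e$.

\textbf{Case 4:} Place the coupling of Case~2, with costs $\|z_i\|^2/2$, on the \emph{directed} ring $1\to2\to\dots\to m\to1$ with unit capacities. The capacity leaving any $S$ is at least $\lambda(S)/2$. Yet every algorithm has $R\le1/(m-1)$ for almost every load, as shown at the end of Appendix~\ref{appD}. Hence Theorem~\ref{thm2} does not extend to directed graphs, even balanced ones.

\section{Conclusion}\label{sec6}

On an undirected network, the best linear rate for a problem with coupling constraints is set by the smallest ratio of cut capacity to cut rank. The formula is exact on trees and correct in general up to a factor $O(\log m)$, which cannot be improved. Three questions remain open: whether the transient of Algorithm~1 can be made short, what the best rate is on the exceptional null set of loads, and what replaces $\Phi$ on directed graphs.

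\begin{thebibliography}{99}

\bibitem[Alghunaim et~al.(2020)]{alghunaim}
S.A. Alghunaim, K. Yuan, and A.H. Sayed. A proximal diffusion strategy for multiagent optimization with sparse affine constraints. \emph{IEEE Trans. Automatic Control}, 65(11), 2020.

\bibitem[Alimisis et~al.(2021)]{alimisis}
F. Alimisis, P. Davies, and D. Alistarh. Communication-efficient distributed optimization with quantized preconditioners. arXiv:2102.07214, 2021.

\bibitem[Appuswamy et~al.(2011)]{appuswamy}
R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger. Network coding for computing: cut-set bounds. \emph{IEEE Trans. Information Theory}, 57(2), 2011.

\bibitem[arXiv:2612.43920(2027)]{gap}
An $\Omega(\sqrt{\log k})$ to $O(\log k)$ gap between the cut bound and network coding capacity in undirected multiple-unicast networks. arXiv:2612.43920, 2027.

\bibitem[Doostmohammadian and Pequito(2026)]{doost}
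M. Doostmohammadian and S. Pequito. Low-bit distributed constrained optimization with application to optimal scheduling and allocation. arXiv:2610.24431, 2026.

\bibitem[Du et~al.(2026)]{du}
X. Du, B. Han, I. Notarnicola, K.H. Johansson, and A.I. Rikos. Affine-coupled distributed optimization via distributed proximal Jacobian ADMM with quantized communication. arXiv:2604.14861, 2026.

\bibitem[Duan et~al.(2025)]{duan}
Y. Duan, Z. Yang, X. Duan, and S. Zhu. A communication-efficient distributed optimization algorithm for problems with coupling constraints. arXiv:2512.02634, 2025.

\bibitem[Forney(2001)]{forney}
G.D. Forney. Codes on graphs: normal realizations. \emph{IEEE Trans. Information Theory}, 47(2), 2001.

\bibitem[Giselsson and Boyd(2017)]{giselsson}
P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automatic Control}, 62(2), 2017.

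\bibitem[Kannan and Viswanath(2013)]{kannan}
S. Kannan and P. Viswanath. Multi-session function computation and multicasting in undirected graphs. \emph{IEEE J. Selected Areas in Communications}, 31(4), 2013.

\bibitem[Kushilevitz and Nisan(1997)]{kn}
E. Kushilevitz and N. Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem[Leighton and Rao(1999)]{leighton}
T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46(6), 1999.

\bibitem[Lueker(1998)]{lueker}
G.S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures \& Algorithms}, 12(1), 1998.

\bibitem[Magn\'usson et~al.(2020)]{magnusson}
S. Magn\'usson, H. Shokri-Ghadikolaei, and N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. \emph{IEEE Trans. Signal Processing}, 68, 2020.

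\bibitem[Michelusi et~al.(2021)]{michelusi}
N. Michelusi, G. Scutari, and C.-S. Lee. Finite-bit quantization for distributed algorithms with linear convergence. arXiv:2107.11304, 2021.

\bibitem[Motahari et~al.(2014)]{motahari}
A.S. Motahari, S. Oveis-Gharan, M.A. Maddah-Ali, and A.K. Khandani. Real interference alignment: exploiting the potential of single antenna systems. \emph{IEEE Trans. Information Theory}, 60(8), 2014.

\bibitem[R\"acke(2008)]{racke}
H. R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. In \emph{40th ACM Symposium on Theory of Computing}, 255--264, 2008.

\bibitem[Shi et~al.(2024)]{shi}
X. Shi, C. Sun, and C. Mu. Distributed economic dispatch algorithm with quantized communication mechanism. \emph{IEEE Trans. Automation Science and Engineering}, 22, 2024.

\bibitem[Tsitsiklis and Luo(1987)]{tsitsiklis}
J.N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity}, 3(3), 1987.

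\bibitem[Tyurin(2026)]{tyurin}
A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.

\bibitem[Williamson and Shmoys(2011)]{ws}
D.P. Williamson and D.B. Shmoys. \emph{The Design of Approximation Algorithms}. Cambridge University Press, 2011.

\bibitem[Yarmoshik et~al.(2024)]{yarmoshik}
D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev. Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.

\bibitem[Zhang et~al.(2026)]{zhang}
X. Zhang, B. Li, and Z. Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{product}}\label{appA}

Fix $\eta>0$ with $(1+\eta)^2R_0<\tau$. Implied constants may depend on everything except $B$.

\textit{Step 1: the digits.} The entries of the messages $\mu_{ij}$, over all routed trees, form a finite set $\mathcal{F}$ of linear forms in $\mathbf{x}\in\mathbb{R}^D$. We construct a set of digits on which none of these forms takes many values. The use of monomials in the coefficients comes from real interference alignment \citep{motahari}.

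Let $\Theta$ be the set of coefficients of the forms in $\mathcal{F}$. Let $\Lambda_j\subset\mathbb{R}$ be the additive group generated by the products of at most $j$ elements of $\Theta$, with repetition allowed and including the empty product $1$. It is a free abelian group of rank $\rho_j$, where $1\le\rho_j\le(j+1)^{|\Theta|}$. This growth is polynomial, so some $j$ satisfies $\rho_{j+1}\le(1+\eta/2)\rho_j$.

Fix bases of $\Lambda_j$ and $\Lambda_{j+1}$. Let $X$ consist of the elements of $\Lambda_j$ whose coordinates are at most $h$ in absolute value, so that $N=|X|=(2h+1)^{\rho_j}$. Multiplication by an element of $\Theta$ is a homomorphism from $\Lambda_j$ to $\Lambda_{j+1}$. Hence every form in $\mathcal{F}$ maps $X^D$ to elements of $\Lambda_{j+1}$ with coordinates at most $C_1h$ in absolute value, where $C_1$ does not depend on $h$. Its value can be encoded exactly in $\beta=\lceil\rho_{j+1}\log(2C_1h+1)\rceil$ bits. Choose $h$ so large that $\{0,1\}\subseteq X$, $N\ge4$, and
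\begin{equation}\label{beta}
\beta\le(1+\eta)^2\log(N/2).
\end{equation}

\textit{Step 2: the place values.} We claim that there are reals $\omega_1,\dots,\omega_s$, with
\begin{equation}\label{digits}
s\le B/\log(N/2)+O(\log B),
\end{equation}
such that every $y\in[-1,1]$ is within $2^{-B}$ of the set $\omega_1X+\dots+\omega_sX$. The argument is in the spirit of random subset sums \citep{lueker}.

Work on $\mathbb{R}/\mathbb{Z}$. Let $\delta=2^{-B-1}$, $Y_0=[-\delta,\delta]$ and $Y_a=Y_{a-1}+\omega_aX$. These sets increase because $0\in X$. Suppose that $Y=Y_{a-1}$ has measure $\nu$. Let $g$ be the least distance between distinct points of $X$, and draw $\omega$ uniformly from $[0,1/g]$.

For distinct $x,x'\in X$, the variable $\omega(x-x')$ is uniform on an interval of length at least $1$. Its density modulo $1$ is therefore at most $2$. So the expected measure of $(Y+\omega x)\cap(Y+\omega x')$ is at most $2\nu^2$, and some $\omega_a\in[0,1/g]$ satisfies
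\[
\int\Big(\sum_{x\in X}\mathbf{1}_{Y+\omega_ax}\Big)^2\le N\nu+2N^2\nu^2 .
\]
By the Cauchy--Schwarz inequality, the measure of $Y_a$ is at least
\[
\frac{N\nu}{1+2N\nu}\ge\min\Big\{\frac{N\nu}{2},\frac14\Big\}.
\]
After $\lceil B/\log(N/2)\rceil$ such choices, the measure is at least $1/4$.

Next, let $Z$ be the complement of the current set. Since $\{0,1\}\subseteq X$, the next complement lies in $Z\cap(Z+\omega)$. For $\omega$ uniform on $[0,1]$, the mean measure of this set is the square of the measure of $Z$. So $O(\log B)$ further choices bring the measure of the complement below $\delta$. Every $y$ is then within $2\delta$, modulo $1$, of a sum $\sum_a\omega_ax_a$ with $x_a\in X$.

These sums have size $O(B)$, so the missing integer also has size $O(B)$. It is a $0$--$1$ combination of $O(\log B)$ further place values $\pm1,\pm2,\pm4,\dots$. This proves the claim.

Let $Q(y)$ be a nearest point of $\sum_a\omega_aX$, with ties broken in a fixed order. Then $Q(\mathbf{y})=\sum_a\omega_a\mathbf{x}^a$ with $\mathbf{x}^a\in X^D$, and each agent knows its own blocks of the $\mathbf{x}^a$. It remains to compute the $s$ products $M\mathbf{x}^a$. By Step~1, a sweep on $T$ computes one of them exactly, using at most $\beta\ell_T(e)$ bits in each direction of link $e$.

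\textit{Step 3: the schedule.} Let $K=\lceil\sqrt s\,\rceil$. Form $K$ batches, each containing $\lceil p_TK\rceil$ sweeps on each tree $T$. This is enough for all $s$ products, and spare sweeps receive the zero vector.

Give each link transmission in a sweep a depth, equal to one plus the largest depth of the transmissions on which it depends. All depths are $O(1)$. Batch $u$ performs its transmissions of depth $v$ in phase $u+v$.

In any phase, each depth is executed by at most one batch, and all batches have the same form. The traffic of a phase is therefore at most that of one whole batch. By \eqref{load}, this is at most $\beta Kc_e/\tau+O(1)$ bits in each direction of $e$. There are $K+O(1)$ phases, each of $\beta K/\tau+O(1)$ rounds. By \eqref{beta} and \eqref{digits}, the total length is at most
\[
\frac{\beta s}{\tau}+O(\sqrt s)\le\frac{(1+\eta)^2B}{\tau}+O(\sqrt B).
\]
For large $B$, this is at most $B/R_0$. $\hfill\blacksquare$

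\section{Proof of Theorem \ref{thm1}}\label{appB}

Let $S$ attain the minimum in \eqref{Phi}, and let $U=\range A_S\cap\range A_{S^c}$.

Consider two instances whose total loads differ by $u\in U$. Let $\Delta\mathbf{z}$ be the difference of their solutions, and $\Delta\mathbf{g}$ the difference of the gradients at these solutions. Then $A\Delta\mathbf{z}=u$, and optimality gives $\Delta\mathbf{g}=A^T\Delta x$ for some $\Delta x\in\mathbb{R}^n$. Since $u=A_{S^c}A_{S^c}^\dagger u$ and $f$ is separable,
\begin{align*}
l\|\Delta\mathbf{z}\|^2&\le\langle\Delta\mathbf{g},\Delta\mathbf{z}\rangle=\langle\Delta x,u\rangle
=\langle\Delta\mathbf{g}_{S^c},A_{S^c}^\dagger u\rangle\\
&\le L\|\Delta\mathbf{z}_{S^c}\|\,\|A_{S^c}^\dagger\|\,\|u\| .
\end{align*}
Together with $\|u\|\le\|A\|\|\Delta\mathbf{z}\|$, this yields
\begin{equation}\label{expand}
\|u\|\le C_2\|\Delta\mathbf{z}_{S^c}\|,\qquad C_2=\kappa\|A\|^2\|A_{S^c}^\dagger\| .
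\end{equation}

Choose a linear map $\iota$ that sends $u\in U$ to a load vector supported on $S$ with total $u$. Fix $\mathbf{b}$ and run the algorithm on the loads $\mathbf{b}+\iota(u)$. The data of $S^c$ do not depend on $u$. So the estimates of $S^c$ after round $t$ are determined by the $c(S)t$ bits that have entered $S^c$.

By \eqref{expand}, the set of $u$ for which the error after round $t$ is at most $\varepsilon$ is covered by $2^{c(S)t}$ sets of diameter at most $2C_2\varepsilon$. Its measure in $U$ is $O(2^{c(S)t}\varepsilon^{\lambda(S)})$. For $\varepsilon=2^{-(\Phi+\eta)t}$ with $\eta>0$, these measures are summable in $t$. By the Borel--Cantelli lemma, $R\le\Phi+\eta$ for almost every $u$. Now apply Fubini's theorem over the cosets of $\iota(U)$, and let $\eta\to0$ along a sequence. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm2}}\label{appC}

\textit{Step 1: the invariants.} By Lemma~\ref{newton}, the update \eqref{step} preserves the first two conditions in \eqref{inv}. The new residual is
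\begin{equation}\label{res}
\mathbf{r}^+=(\mathbf{r}-\tilde{\mathbf{r}})+\big[\nabla f(\mathbf{z}-\mathbf{p})-\nabla f(\mathbf{z})+H\mathbf{p}\big],
\end{equation}
and $\|\mathbf{r}-\tilde{\mathbf{r}}\|\le\sqrt D\,2^{-B}\sigma$. For step $0$, the map $\nabla f-\frac{L+l}{2}\mathrm{id}$ is $\frac{L-l}{2}$-Lipschitz, and $\|\mathbf{p}\|\le\frac{2}{L+l}\|\tilde{\mathbf{r}}\|$. Hence $\|\mathbf{r}^+\|\le\theta_0\sigma$. For the other steps, the acceptance test enforces $\|\mathbf{r}^+\|\le\theta_j\sigma$. So \eqref{inv} always holds, which proves exact feasibility.

Both $\mathbf{g}$ and $\nabla f(\mathbf{z}^*)$ are orthogonal to $\mathbf{z}-\mathbf{z}^*\in\ker A$. Strong convexity then gives $l\|\mathbf{z}-\mathbf{z}^*\|^2\le\langle\mathbf{r},\mathbf{z}-\mathbf{z}^*\rangle$, and so
\begin{equation}\label{err}
\|\mathbf{z}-\mathbf{z}^*\|\le\sigma/l .
\end{equation}

\textit{Step 2: rejected steps are negligible.} If round $t$ lies in epoch $k+1$, then $t\ge k^2W_{k+1}$. Each step is rejected at most once per epoch. The rounds spent so far on rejected steps and on the unfinished step therefore number at most $(k+2)W_{k+1}=o(t)$.

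Suppose that step $j$ is never rejected after some round. From some epoch on, every step that is run is then at least as fast as step $j$. Hence
\[
\log(1/\sigma)\ge(t-o(t))\,\frac{\log(1/\theta_j)}{t_j}
\]
after round $t$. By \eqref{err}, $R$ is at least the speed of step $j$. Taking $j=0$ proves linear convergence, and $\sigma\to0$, for every load.

\textit{Step 3: a fast step is eventually always accepted.} Suppose that $\nabla f$ is differentiable at $\mathbf{z}^*$. Its derivative $H^*$ there is symmetric and block diagonal, and it belongs to $\mathcal{H}$. For each $k\ge2$, the list contains a step $(H,B)$ with speed at least $(1-1/k)\tau$ and $\|H-H^*\|<2^{-B}$.

In this step $\|\tilde{\mathbf{r}}\|\le2\sigma$, so $\|\mathbf{p}\|\le2\sigma/l$. By \eqref{err}, both $\mathbf{z}$ and $\mathbf{z}-\mathbf{p}$ are within $3\sigma/l$ of $\mathbf{z}^*$. Differentiability gives
\[
\nabla f(\mathbf{z}-\mathbf{p})-\nabla f(\mathbf{z})=-H^*\mathbf{p}+o(\sigma).
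\]
Substituting in \eqref{res},
\[
\|\mathbf{r}^+\|\le(\sqrt D+2/l)\,2^{-B}\sigma+o(\sigma).
\]
The step is therefore accepted whenever $\sigma$ is small enough. By Step~2, $R\ge(1-1/k)\tau$ for every $k$, so $R\ge\tau=\Phi/\alpha$. This covers every load when the costs are $C^2$.

\textit{Step 4: almost every load.} By Rademacher's theorem, $\nabla f_i$ is differentiable outside a null set $Z_i$. The image $\nabla f_i(Z_i)$ is null because $\nabla f_i$ is Lipschitz. After preprocessing, $A_i^T$ is surjective, so
\[
Z=\bigcup_i\{x\in\mathbb{R}^n:A_i^Tx\in\nabla f_i(Z_i)\}
\]
is null as well. The map $\Gamma(x)=\sum_iA_i\nabla f_i^*(A_i^Tx)$ from $\mathbb{R}^n$ to itself is Lipschitz, so $\Gamma(Z)$ is null.

The optimal multiplier $x^*$ satisfies $\nabla f_i(z_i^*)=A_i^Tx^*$ and $\Gamma(x^*)=\sum_ib_i$. Hence $\nabla f$ is differentiable at $\mathbf{z}^*$ whenever $\sum_ib_i\notin\Gamma(Z)$. The linear map $\mathbf{b}\mapsto\sum_ib_i$ is onto $\mathbb{R}^n$, so this holds for almost every load. Step~3 and Lemma~\ref{racke} complete the proof. $\hfill\blacksquare$

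\section{Proof of Theorem \ref{thm3}}\label{appD}

The coupling has resources at each of about $k$ length scales. A single cut detects only a bounded number of scales, whereas the communication costs of all the scales add up.

\textit{Step 1: the coupling.} Let $N=2^k$, and label the agents by $(x,y)\in\{1,\dots,N\}^2$. The \emph{level} of $(x,y)$ is the integer $j\ge1$ with $x\equiv2^{j-1}\pmod{2^j}$. Two agents are in the same \emph{class} if they have the same level $j$ and the same $y$ modulo $2^j$.

There is one resource for each class, and $A_i$ is the unit vector of the class of $i$. We identify $b_i$ with a scalar. Then $z_i^*$ is the average load of the class of $i$, and $\lambda(S)$ is the number of classes that meet both $S$ and $S^c$.

Level $j$ has at most $2^j$ classes. Two members of such a class agree modulo $2^j$ in both coordinates. For $j\le k-1$, level $j$ has $N^2/2^j$ agents, and each of its classes has at least two members.

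\textit{Step 2: $\Phi\ge1/4$.} We first show that a box of at most $s$ rows and $s$ columns meets at most $4s$ classes. The levels with $2^j\le s$ have fewer than $2s$ classes in total. The columns of all other levels are multiples of one power of two that exceeds $s/2$. The box contains at most two such columns, hence at most $2s$ such agents.

Every cut is a disjoint union of minimal cuts. Two agents separated by the cut are separated by one of these minimal cuts, as one sees from the parity of the number of crossings along a path. It therefore suffices to prove $\lambda(S)\le4c(S)$ when $S$ and $S^c$ are both connected.

If $c(S)\ge N$, apply the box bound with $s=N$. Otherwise, some row and some column contain no cut link. They intersect, so they lie on the same side, say in $S^c$. Every row or column that meets $S$ then contains a cut link. Being connected, $S$ lies in a box of at most $c(S)$ rows and $c(S)$ columns, and the box bound applies again.

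\textit{Step 3: boundaries reveal loads.} Suppose that $R>R_0>0$ on a set of loads of positive measure. For some $t_0$, the loads that satisfy
\begin{equation}\label{good}
\|\mathbf{z}_t-\mathbf{z}^*\|\le2^{-R_0t}\qquad\forall t\ge t_0
\end{equation}
have positive measure. Fix $\delta\in(0,1)$. By the Lebesgue density theorem, they fill a fraction at least $1-\delta$ of some cube. Draw $\mathbf{b}$ uniformly from this cube, so that its coordinates are independent.

Fix $t\ge t_0$. Divide each side of the cube into $\lceil2^{R_0t}\rceil$ equal intervals, and let $\bar b_i$ be the index of the interval containing $b_i$. Then $\mathbb{H}(\bar b_i)\ge R_0t$. For $F\subseteq\mathcal{E}$, let $\Pi(F)$ record all bits sent over the links of $F$, in both directions, during the first $t$ rounds. Below, $O(1)$ is independent of $t$.

Let $S$ contain agent $i$ and no other member of its class, and suppose that this class has a second member. Let $\partial S$ be the set of links between $S$ and $S^c$. The second member's estimate is a function of $\Pi(\partial S)$ and $\mathbf{b}_{S^c}$. Multiply this estimate by the size of the class and subtract the loads of the members other than $i$. Under \eqref{good}, the result is within $m2^{-R_0t}$ of $b_i$, which leaves $O(1)$ candidates for $\bar b_i$. Fano's inequality gives
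\begin{equation}\label{fano}
\mathbb{H}\big(\bar b_i\mid\Pi(\partial S),\mathbf{b}_{S^c}\big)\le\delta R_0t+O(1).
\end{equation}

Now $\Pi(\partial S)$ is the transcript of a deterministic two-party protocol between $S$ and $S^c$. The inputs that produce any given transcript form a product set \citep{kn}. Hence $\mathbf{b}_S$ and $\mathbf{b}_{S^c}$ remain independent given the transcript, and \eqref{fano} becomes
\begin{equation}\label{reveal}
\mathbb{H}\big(\bar b_i\mid\Pi(\partial S)\big)\le\delta R_0t+O(1).
\end{equation}

\textit{Step 4: the scales add.} For $0\le j\le k-1$ and $0\le a<2^j$, let $F_{j,a}$ consist of
\begin{itemize}
\item the links from $(x,y)$ to $(x+1,y)$ with $x\equiv a\pmod{2^j}$;
\item the links from $(x,y)$ to $(x,y+1)$ with $y\equiv a\pmod{2^j}$.
\end{itemize}
For each $j$, these sets partition $\mathcal{E}$. Moreover,
\begin{equation}\label{nest}
F_{j-1,a}=F_{j,a}\cup F_{j,a+2^{j-1}} .
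\end{equation}
Let $\mathbf{b}^{j}$ and $\mathbf{b}^{>j}$ be the loads of level $j$ and of the levels above $j$. Define
\[
\Psi_j=\sum_{a=0}^{2^j-1}\mathbb{H}\big(\Pi(F_{j,a})\mid\mathbf{b}^{>j}\big).
\]
The grid has fewer than $2N^2$ links, and each carries $2t$ bits. Hence $0\le\Psi_j\le4N^2t$.

Let $1\le j\le k-1$. Deleting $F_{j,a}$ cuts the grid into boxes of at most $2^j$ rows and $2^j$ columns. Each box contains at most one member of each class of level $j$, and its boundary lies in $F_{j,a}$. So \eqref{reveal} applies to every agent of level $j$, with $S$ equal to its box. Since the loads are independent,
\begin{align*}
&\mathbb{I}\big(\Pi(F_{j,a});\mathbf{b}^j\mid\mathbf{b}^{>j}\big)\ \ge\ \mathbb{I}\big(\Pi(F_{j,a});\mathbf{b}^j\big)\\
&\qquad\ge\sum_{i\text{ of level }j}\Big[\mathbb{H}(\bar b_i)-\mathbb{H}\big(\bar b_i\mid\Pi(F_{j,a})\big)\Big]\\
&\qquad\ge\frac{N^2}{2^j}(1-\delta)R_0t-O(1).
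\end{align*}
On the other hand, \eqref{nest} and subadditivity of entropy give
\[
\sum_{a=0}^{2^j-1}\mathbb{H}\big(\Pi(F_{j,a})\mid\mathbf{b}^j,\mathbf{b}^{>j}\big)\ge\Psi_{j-1}.
\]
Summing the first bound over $a$ and adding the second, we obtain
\[
\Psi_j\ge\Psi_{j-1}+N^2(1-\delta)R_0t-O(1).
\]
Therefore $4N^2t\ge\Psi_{k-1}\ge(k-1)N^2(1-\delta)R_0t-O(1)$. Letting $t\to\infty$ and then $\delta\to0$ gives $R_0\le4/(k-1)$. This proves the theorem. $\hfill\blacksquare$

\textit{The directed ring of Case 4.} Choose $R_0$, $\delta$ and the cube as in Step~3. Let $\Pi$ be the $t$ bits sent from agent $m$ to agent $1$. The estimate of agent $i<m$ is a function of $\Pi,b_1,\dots,b_i$. Under \eqref{good}, these data determine the load of agent $i+1$ on resource $i$ to within $2\cdot2^{-R_0t}$. Fano's inequality and the chain rule give
\begin{align*}
t\ge\mathbb{H}(\Pi)&\ge\sum_{i=1}^{m-1}\mathbb{I}(\Pi;b_{i+1}\mid b_1,\dots,b_i)\\
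&\ge(m-1)(1-\delta)R_0t-O(1).
\end{align*}
Hence $R_0\le1/(m-1)$. $\hfill\blacksquare$

\section{Proof of Theorem \ref{thm4}}\label{appE}

\textit{Step 1: the exact iteration.} Let $J=(J_i)_i$, $\mathcal{N}=2J-\mathrm{id}$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Put $\mathbf{u}=J(\mathbf{w})$ and $\mathbf{v}=\gamma\nabla f(\mathbf{a}+\mathbf{u})$. Then $\mathbf{w}=\mathbf{u}+\mathbf{v}$ and $\mathcal{N}(\mathbf{w})=\mathbf{u}-\mathbf{v}$. For two such pairs, the standard inequality for smooth strongly convex functions reads
\[
\langle\mathbf{u}-\mathbf{u}',\mathbf{v}-\mathbf{v}'\rangle\ge\frac{\sqrt\kappa}{\kappa+1}\big(\|\mathbf{u}-\mathbf{u}'\|^2+\|\mathbf{v}-\mathbf{v}'\|^2\big).
\]
Expanding the squares shows that $\mathcal{N}$ is $q$-Lipschitz and that $J$ is nonexpansive.

Let $\mathbf{w}^*=(\mathbf{z}^*-\mathbf{a})+\gamma\nabla f(\mathbf{z}^*)$, so that $J(\mathbf{w}^*)=\mathbf{z}^*-\mathbf{a}$. The first term of $\mathbf{w}^*$ lies in $\ker A$, and the second is orthogonal to $\ker A$. The matrix $M$ is the reflection in $\ker A$, and it is admissible by Lemma~\ref{newton}. Hence $\mathbf{w}^*=M\mathcal{N}(\mathbf{w}^*)$.

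Strong convexity gives $\|J(0)\|\le\gamma\|\nabla f(\mathbf{a})\|/(1+\gamma l)$. Since $\|\mathbf{w}^*\|=\|\mathcal{N}(\mathbf{w}^*)\|\le2\|J(0)\|+q\|\mathbf{w}^*\|$, we obtain
\[
\|\mathbf{w}^*\|\le\|\nabla f(\mathbf{a})\|/l\le\Delta .
\]

\textit{Step 2: compression errors.} Each use of $Q$ adds an error of norm at most $\sigma_k$, and $\|G_{ij}\|\le1$. By induction on $|S_{ij}|$, both $\mu_{ij,k}$ and $\hat\mu_{ij,k}$ are within $|S_{ij}|\sigma_k$ of $E_{ij}(\mathbf{x}_k)_{S_{ij}}$. Since $\|G_i\|\le1$, it follows that $\|\mathbf{w}_{k+1}-M\mathbf{x}_k\|\le m^{3/2}\sigma_k$. Thus
\[
\|\mathbf{w}_{k+1}-\mathbf{w}^*\|\le q\|\mathbf{w}_k-\mathbf{w}^*\|+\frac{\Delta\xi^k}{\sqrt\kappa+1}.
\]
As $q+1/(\sqrt\kappa+1)=\xi$, induction gives
\[
\|\mathbf{z}_k-\mathbf{z}^*\|\le\|\mathbf{w}_k-\mathbf{w}^*\|\le\Delta\xi^k .
\]

\textit{Step 3: the bit count.} Let $\mu_{ij}^*=E_{ij}\mathcal{N}(\mathbf{w}^*)_{S_{ij}}$. Both $\mu_{ij,k}$ and $\hat\mu_{ij,k}$ are within $q\Delta\xi^k+m\sigma_k\le\Delta\xi^{k+1}$ of $\mu_{ij}^*$. Also $\|\hat\mu_{ij,-1}-\mu_{ij}^*\|\le\Delta$. For all $k\ge0$, therefore,
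\[
\|\mu_{ij,k}-\hat\mu_{ij,k-1}\|\le2\Delta\xi^k=C_{\max}\sigma_k .
\]

For a message in $\mathbb{R}^s$ with $s\ge1$, let $Q$ round to the grid $s^{-1/2}\mathbb{Z}^s$. Its error is at most $1/2$. The grid cells of the possible outputs are disjoint, have volume $s^{-s/2}$, and lie in the ball of radius $C_{\max}+1$. The unit ball has volume at most $(2\pi\mathrm{e}/s)^{s/2}$, so there are at most $(5C_{\max}+5)^s$ possible outputs.

One sweep thus sends at most $\ell_T(e)\lceil\log(5C_{\max}+5)\rceil$ bits in each direction of $e$. Finally, $\lceil(\sqrt\kappa+1)\ln(\Delta/\varepsilon)\rceil$ sweeps give error at most $\varepsilon$. $\hfill\blacksquare$

\end{document}
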